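# KUHN–TUCKER MULTIPLIERS BEYOND LOCAL CONVEXITY: AN EMBEDDING THEOREM AND THREE OBSTRUCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far Wang's vector Kuhn–Tucker theorem extends to constraint spaces that are not locally convex, if the multipliers may take values in a larger order complete lattice. We prove that every $F$-space with a line-free neighborhood of zero embeds in an order complete lattice with the Fatou and Levi properties. For $0<q<p\leqslant1$, every $p$-Banach space embeds isometrically in a $q$-normed lattice of this kind. Under Slater's condition, with continuity and openness hypotheses, this gives multipliers for equality constraints in any $p$-normed space. Three examples show that the condition on lines cannot be omitted, that for $p<1$ the embedding cannot in general be made positive, and that for $p<1$ one cannot take $q=p$. In each example all the continuous operators in question vanish.

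## § 1. Introduction

Kuhn–Tucker's theorem has been extended to objectives in order complete spaces by Zowe [2], Wang [1] and others. In [1] the cone of the inequality constraint has interior points, and the space of the equality constraint is locally convex. That paper closes by discussing the property

$$Ty\leqslant0\ \text{ for all positive continuous linear }T\quad\Longrightarrow\quad y\leqslant0,\tag{1}$$

which allows a program to be recovered from its Lagrangian. If a closed cone has interior points, or lies in a locally convex space, real functionals already give (1). In other cases there may be no continuous functionals, and the question is which order complete lattices can replace the real line.

If nothing more is asked of the lattice, one can always be found (Theorem 1). The question becomes substantial when the lattice must satisfy a monotone convergence theorem, that is, have the Fatou and Levi properties. Theorem 2 embeds every $F$-space with a line-free neighborhood of zero in such a lattice. A $p$-Banach space embeds isometrically in a $q$-normed one, for every $q<p$. Theorems 3–5 give the limits of this result. Let $\mathcal N$ be a II$_1$ factor and $0<p<1$. For order complete lattices with even a very weak form of the Fatou property:

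- $L^0(\mathcal N)$ has no nonzero continuous operator into any of them;
- $L^p(\mathcal N)$ has no nonzero positive continuous operator into any of them, and neither does a certain separable $p$-Banach lattice;
- $L^p/H^p$ has no nonzero continuous operator into any $p$-normed one.

The consequences for convex programming are drawn in § 5.

For Banach spaces and Banach lattices, such embeddings come from duality, through $\ell_\infty(\Gamma)$ and the bidual. Without local convexity, the closest work we know is Kalton's [3, 4]. He studied subspaces of $L$-convex lattices, and showed that for $p<1$ neither $L^p/H^p$ nor the Schatten class $S_p$ is among them. Theorem 2 applies to both spaces, and Theorems 3–5 do not assume $L$-convexity. We know of no earlier statement of Theorems 2–5. Theorem 1 is a simple free-lattice argument in the spirit of [5, 6], included for comparison. The lattice of convex sets used below is classical [7, 8], the selection in Lemma 2 imitates Kalton's construction of basic sequences [9], and the stability condition in Theorem 6 is Gale's [10].

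## § 2. Definitions and Symbols

Vector spaces are real, vector topologies are Hausdorff, and operators are linear. We write $\langle x_1,\dots,x_m\rangle=\sum_i[-1,1]x_i$.

An *$F$-seminorm* is a subadditive function $\varphi\geqslant0$ such that $\varphi(tx)\leqslant\varphi(x)$ for $|t|\leqslant1$ and $\varphi(tx)\to0$ as $t\to0$. Every vector topology is generated by its continuous $F$-seminorms. An *$F$-norm* vanishes only at $0$, and an *$F$-space* is a complete $F$-normed space. For $0<p\leqslant 1$, a *$p$-norm* is an absolutely homogeneous function $\|\cdot\|$ whose $p$-th power is an $F$-norm. A *$p$-Banach space* is a complete $p$-normed space.

A *multiplier lattice* is an order complete vector lattice $Y$ with a locally solid vector topology. Its cone is closed and normal, so it is an order complete ordered topological vector space in the sense of [1]. An $F$-norm or $p$-norm on a lattice is always assumed to be monotone in $|y|$.

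$Y$ has the *Fatou property* if it has a local basis of solid sets $V$ such that $y_\alpha\in V$ and $0\leqslant y_\alpha\uparrow y$ imply $y\in V$. It has the *Levi property* if every topologically bounded increasing net of positive elements has a supremum. The two together imply completeness, by Nakano's theorem. See [11] for these notions and for Dedekind completions and band projections.

For $0\neq e\geqslant0$, the ideal $Y_e$ generated by $e$ is identified by Kakutani's theorem with $C(K_e)$, where $K_e$ is compact and $e$ becomes the function $1$.

The negative results need only the following condition.

**Definition 1.** *A multiplier lattice satisfies $(F_0)$ if $y=0$ whenever every neighborhood of $0$ contains a sequence with $0\leqslant y_n\uparrow y$.*

**Proposition 1.** *A multiplier lattice satisfies $(F_0)$ in each of these cases:*

a) *it has the Fatou property, or its topology is order continuous;*

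b) *it is a continuously included ideal of $L^0(\mu)$, where $\mu$ is a finite measure;*

c) *it is metrizable and has the Levi property.*

*Proof* Case a) is immediate, and b) follows from a) applied to $L^0(\mu)$. For c), let the $F$-norm $\nu$ define the topology. Take $0\leqslant y_{j,n}\uparrow_n y$ with $\nu(y_{j,n})\leqslant2^{-j}$. The sequence $z_n=\sum_{j\leqslant n}y_{j,n}$ increases. It is bounded, since $\nu(tz_n)\leqslant\nu(tmy)+2^{-m}$ for all $m$ and $0<t\leqslant1$. Its supremum dominates every $my$, so $y=0$. ∎

## § 3. Basic Theorems

**Lemma 1** (cf. [7, 8]). *Let $X$ be a topological vector space. The formal differences $[A]-[B]$ of non-empty compact convex subsets of $X$ form an Archimedean vector lattice $\mathcal V(X)$, in which*

$$[A]+[B]=[A+B],\qquad [A]\leqslant[B]\Leftrightarrow A\subset B,\qquad [A]\vee[B]=[\operatorname{conv}(A\cup B)].$$

*The map $Jx=[\{x\}]$ is linear, $(Jx)^+=[\,[0,1]x\,]$, and $|Jx|=[\langle x\rangle]$.*

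*Proof* If $nA+H\subset nB+G$ for all $n$, then $A\subset B$, as one sees on dividing by $n$. In particular $A+D\subset B+D$ implies $A\subset B$, because it gives $nA+D\subset nB+D$ by induction. So the differences form an ordered vector space, and the first observation says that it is Archimedean. If $A+H\subset G$ and $B+H\subset G$, then $\operatorname{conv}(A\cup B)+H\subset G$. This gives the supremum. Any two elements can be written with the same subtracted term, so $\mathcal V(X)$ is a lattice. ∎

**Theorem 1.** *Let $W\ni0$ be a closed convex cone, not necessarily pointed, in a topological vector space $X$. There are a multiplier lattice $Y$ and a continuous operator $J:X\to Y$ such that $Jx\geqslant0\Leftrightarrow x\in W$. If $X$ is $p$-normed, $Y$ can be taken $p$-normed.*

*Proof* Fix a continuous $F$-seminorm $\varphi$. On the sublattice of $\mathcal V(X)$ generated by $JX$, put

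$$\nu(f)=\inf\Big\{\sum_i\varphi(x_i)\ \Big|\ |f|\leqslant\sum_i|Jx_i|+\sum_j(Jw_j)^-,\ w_j\in W\Big\},$$

the sums being finite. This is a lattice $F$-seminorm, and $\nu(Jx)\leqslant\varphi(x)$.

For $f=(Jx)^+$, the inequality inside the braces implies $x\in\langle x_1,\dots,x_m\rangle-W$. Conversely, $x=x_1-w$ gives $(Jx)^+\leqslant|Jx_1|+(Jw)^-$. Hence

$$\nu((Jx)^+)=\operatorname{dist}_\varphi(x,-W).\tag{2}$$

The quotient by the ideal $\{\nu=0\}$ is Hausdorff and locally solid, hence Archimedean. Let $Y_\varphi$ be its Dedekind completion. Extend $\nu$ by $\nu(f)=\inf\nu(g)$, where $g$ runs over the elements of the quotient with $g\geqslant|f|$. By order density this is an $F$-norm.

Let $Y$ be the product of all the $Y_\varphi$. By (2), $Jx\leqslant0$ in $Y$ exactly when $x\in-W$. In the $p$-normed case use only $\varphi=\|\cdot\|^p$. ∎

Thus (1) always holds for a suitable lattice. To obtain the Fatou and Levi properties, we measure convex sets by a gauge that survives passage to limits and forces compactness.

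Let $(X,\varphi)$ be an $F$-space and $0<\theta<1$. For non-empty $C\subset X$ put

$$\kappa(C)=\sup_{F\subset C\text{ finite}}\ \inf\Big\{\sum_i\varphi(x_i)^\theta\ \Big|\ F\subset\langle x_1,\dots,x_m\rangle\Big\}.$$

This function is monotone, and

$$\kappa(A+B)\leqslant\kappa(A)+\kappa(B),\qquad \sup_{x\in C}\varphi(x)^\theta\leqslant\kappa(C),\qquad\kappa(\langle x\rangle)=\varphi(x)^\theta.\tag{3}$$

By adjoining the differences $a_j-b_j$ to the generators, we also get

$$\kappa(\{a_1,\dots,a_k\})\leqslant\kappa(\{b_1,\dots,b_k\})+\sum_j\varphi(a_j-b_j)^\theta.\tag{4}$$

**Lemma 2.** *Assume that $\theta=1/3$, or that $\varphi$ is the $p$-th power of a $p$-norm. If $C$ is closed, convex and symmetric, contains no line, and has $\kappa(C)<\infty$, then $C$ is compact.*

*Proof* It suffices, for each $\varepsilon>0$, to cover every finite subset of $C$ by a fixed number of balls of radius $2\varepsilon$.

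Fix $c>\kappa(C)$. A finite $F\subset C$ lies in some $\langle x_1,\dots,x_m\rangle$ with $\sum\varphi(x_i)^\theta\leqslant c$. Arrange the $\varphi(x_i)$ in decreasing order, adding zeros if needed. Then $\varphi(x_i)^\theta\leqslant c/i$, so

$$\sum_{i>N}\varphi(x_i)\leqslant c\,\varphi(x_{N+1})^{1-\theta}\leqslant c^{1/\theta}(N+1)^{1-1/\theta}=:d_N.$$

Each point of $F$ is therefore within $d_N$ of $\langle x_1,\dots,x_N\rangle$.

Suppose $\varphi=\|\cdot\|^p$. Choose $N$ with $d_N<\varepsilon$, and round the $N$ coefficients to multiples of $1/k$. The error is at most $Nk^{-p}c^{1/\theta}$, which is less than $\varepsilon$ for large $k$. So $(2k+1)^N$ balls suffice.

From now on let $\theta=1/3$, so that $b_N:=(N+1)d_N\to0$.

*Step 1. Every finite family in $C$ has members $a_1,\dots,a_r$, with $r\leqslant N$, such that each member is within $b_N$ of $\langle a_1,\dots,a_r\rangle$.*

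Replace each member $a$ by a point $a'\in\langle x_1,\dots,x_N\rangle$ within $d_N$ of it. Among the points $a'$ choose a basis $a_1',\dots,a_r'$ of their span with the largest absolute determinant. By Cramer's rule, every $a'$ lies in $\langle a_1',\dots,a_r'\rangle$. Returning to the original points costs at most $(r+1)d_N$.

In particular, any $z_0,\dots,z_N\in C$ satisfy a relation

$$\varphi\Big(\sum_it_iz_i\Big)\leqslant b_N,\qquad|t_i|\leqslant1,\qquad t_j=1\text{ for some }j.\tag{5}$$

*Step 2. Put $\rho_m(x)=\operatorname{dist}_\varphi(x,2^{-m}C)$ and $\rho=\sup_m\rho_m$. Then $\sup\{\rho(x)\mid x\in2^{-k}C\}\to0$ as $k\to\infty$.*

The functions $\rho_m$ are 1-Lipschitz, are bounded by $\varphi$, and increase to $\rho$. So they converge uniformly on compact sets. From $\rho_m(x-x')\leqslant\rho_{m+1}(x)+\rho_{m+1}(x')$ we get $\rho(x-x')\leqslant\rho(x)+\rho(x')$.

Suppose that, for some $\eta>0$, every $2^{-k}C$ contains a point with $\rho>4\eta$. Fix $N\geqslant1$ with $b_N<\eta$. Choose alternately points $z_0,\dots,z_N\in C$ and integers $0\leqslant m_0\leqslant\dots\leqslant m_N$ such that

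$$\rho(z_i)>4\eta,\qquad\rho\leqslant\rho_{m_i}+\eta\ \text{ on }\langle z_0,\dots,z_i\rangle,\qquad z_{i+1}\in N^{-1}2^{-m_i}C.$$

Take $t_i$ and $j$ as in (5), and put $s_i=\sum_{l\leqslant i}t_lz_l$ and $s_{-1}=0$. Since $s_i-s_N\in2^{-m_i}C$, we have $\rho_{m_i}(s_i)\leqslant\varphi(s_N)<\eta$. Hence $\rho(s_i)<2\eta$ for all $i$. But then $\rho(z_j)=\rho(s_j-s_{j-1})<4\eta$, a contradiction.

*Step 3. $C$ is topologically bounded.*

Given $\varepsilon>0$, choose $k_1<k_2<\cdots$ with $\rho<2^{-i}\varepsilon$ on $2^{-k_i}C$. Starting from any $u_1\in2^{-k_1}C$, choose $u_{i+1}\in2^{-k_{i+1}}C$ with $\varphi(u_{i+1}-u_i)<2^{-i}\varepsilon$. This sequence converges to a point of $\bigcap_k2^{-k}C$. The intersection is $\{0\}$, because $C$ contains no line. Therefore $\varphi(u_1)\leqslant\varepsilon$.

Finally, take $N$ with $b_N<\varepsilon$, and round the coefficients in Step 1 to multiples of $1/k$. The error lies in $(N/k)C$, which by Step 3 lies in the $\varepsilon$-ball for large $k$. Again $(2k+1)^N$ balls suffice. ∎

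**Theorem 2.** a) *Let $X$ be an $F$-space in which some neighborhood of $0$ contains no line through $0$. Then $X$ is linearly homeomorphic to a subspace of a metrizable multiplier lattice with the Fatou and Levi properties.*

b) *Let $0<q<p\leqslant1$. Every $p$-Banach space is linearly isometric to a subspace of a $q$-normed multiplier lattice with the Levi property in which $0\leqslant y_\alpha\uparrow y$ implies $\|y\|=\sup\|y_\alpha\|$.*

*Proof* In a), take $\theta=1/3$, and take $\delta>0$ such that $\{\varphi^\theta\leqslant\delta\}$ contains no line through $0$. In b), take $\varphi=\|\cdot\|^p$ and $\theta=q/p$; then every $\delta>0$ has this property.

Let $\widehat{\mathcal V}$ be the Dedekind completion of $\mathcal V(X)$. For $f\in\widehat{\mathcal V}$ define

$$\nu(f)=\inf\{\kappa(C)\mid C\text{ compact, convex and symmetric},\ |f|\leqslant[C]\}\in[0,\infty].$$

This function is monotone in $|f|$. By (3) it is subadditive, and $\nu(Jx)=\varphi(x)^\theta$.

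Suppose $\nu(f)=0$ and $[A]-[B]\leqslant|f|$. Then $A\subset B+C$ for sets $C$ lying in arbitrarily small balls, so $A\subset B$. Since $|f|$ is the supremum of such differences, $f=0$. Consequently $\nu$ is an $F$-norm on the ideal

$$Y=\{f\in\widehat{\mathcal V}\mid\nu(tf)\to0\text{ as }t\to0\}.$$

Thus $Y$ is a metrizable multiplier lattice, and $J$ embeds $X$ in it. We claim:

$$\text{if }0\leqslant f_\alpha\uparrow\text{ and }\sup_\alpha\nu(f_\alpha)<c\leqslant\delta,\text{ then }f=\sup_\alpha f_\alpha\text{ exists in }\widehat{\mathcal V}\text{ and }\nu(f)\leqslant c.\tag{6}$$

Choose compact convex symmetric sets $C_\alpha$ with $f_\alpha\leqslant[C_\alpha]$ and $\kappa(C_\alpha)<c$. Let $\mathcal U$ be an ultrafilter containing the tails of the index set, and put

$$C=\{x\in X\mid\lim_{\mathcal U}\operatorname{dist}_\varphi(x,C_\alpha)=0\}.$$

This set is closed, convex and symmetric, and contains $0$. By (4), $\kappa(C)\leqslant c$. By (3) and the choice of $\delta$, it contains no line. So $C$ is compact by Lemma 2.

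Now let $[A]-[B]\leqslant f_\beta$ and $a\in A$. For $\alpha\geqslant\beta$ we have $A\subset B+C_\alpha$, so $a-b_\alpha\in C_\alpha$ for some $b_\alpha\in B$. Since $B$ is compact, $b=\lim_{\mathcal U}b_\alpha$ exists in $B$, and $a-b\in C$. Hence $[A]-[B]\leqslant[C]$. Taking the supremum over these differences gives $f_\beta\leqslant[C]$ for every $\beta$. This proves (6).

By (6), the closed balls of radius less than $\delta$ give the Fatou property. Next let $0\leqslant f_\alpha\uparrow$ be bounded in $Y$. For each $c\in(0,\delta]$ there is $t>0$ with $\sup\nu(tf_\alpha)<c$. So $f=\sup f_\alpha$ exists and $\nu(tf)\leqslant c$. As $c$ is arbitrary, $f\in Y$. This is the Levi property.

In b) we have $\nu(tf)=|t|^q\nu(f)$. Thus $\nu^{1/q}$ is a $q$-norm for which $J$ is isometric. Since $\delta$ is arbitrary, (6) gives the formula for the norm of a supremum. ∎

**Remark.** By a theorem of Bessaga, Pełczyński and Rolewicz (see [13]), the hypothesis of a) says that $X$ contains no isomorphic copy of $R^{\mathbb N}$. It is sufficient but not necessary, as $L^0[0,1]$ shows. Theorem 3 shows that it cannot be omitted.

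## § 4. Constraint Spaces without Multipliers

All three obstructions use one lemma.

**Lemma 3.** *Let the multiplier lattice $Y$ satisfy $(F_0)$, and let $y\geqslant0$. Suppose that for every solid neighborhood $V$ of $0$ there are a nonzero $e\geqslant y$ and a sequence $g_n\in V\cap Y_e$ such that*

$$\liminf_n|g_n(s)|\geqslant y(s),\qquad\forall s\in K_e.$$

*Then $y=0$.*

*Proof* Fix $V$. Put $d_n=(y-|g_n|)^+$, $r_n=\sup_{k\geqslant n}d_k$ and $r=\inf_n r_n$. These lattice operations give the same result in $Y$ and in $C(K_e)$. We have $0\leqslant d_n\leqslant y\leqslant 1$, and $d_n\to0$ pointwise.

Suppose that $r>\varepsilon>0$ on a non-empty open set $G$. By Baire's theorem there are $n$ and a non-empty open $G'\subset G$ on which $d_k\leqslant\varepsilon$ for all $k\geqslant n$. Take $s\in G'$ and a continuous function with values in $[\varepsilon,1]$ that equals $\varepsilon$ at $s$ and $1$ off $G'$. It dominates these $d_k$, so $r(s)\leqslant r_n(s)\leqslant\varepsilon$, a contradiction.

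Hence $r=0$ and $0\leqslant y-r_n\uparrow y$. Also $y-r_n\leqslant|g_n|$, so $y-r_n\in V$. Now apply $(F_0)$. ∎

Let $\mathcal N$ be a II$_1$ factor with normalized trace $\tau$. We denote by $L^0(\mathcal N)$ the space of *self-adjoint* operators affiliated with $\mathcal N$, with convergence in measure. For $0<p<1$, $L^p(\mathcal N)$ consists of those with $\|x\|_p^p=\tau(|x|^p)<\infty$.

We use these standard facts (see [12] for the spaces):

- $L^0(\mathcal N)$ is an $F$-space and $L^p(\mathcal N)$ is a $p$-Banach space. Their cones are closed, normal and generating.
- The span of the projections is dense in both spaces.
- Each neighborhood of $0$ in $L^0(\mathcal N)$ contains all multiples of all projections of sufficiently small trace.
- For every $N$, a II$_1$ factor is the tensor product of the $N\times N$ matrix algebra with another II$_1$ factor. Its nonzero corners are II$_1$ factors.

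**Theorem 3.** *Every continuous operator $T$ from $L^0(\mathcal N)$ into a multiplier lattice satisfying $(F_0)$ is zero.*

*Proof* Suppose that $y=|TP|\neq0$ for a projection $P$. Given $N$, choose matrix units $e_{ij}$, $1\leqslant i,j\leqslant N$, with $\sum e_{ii}=P$. Put

$$a(t)=\sum_{i,j}t^{2^i+2^j}e_{ij},\qquad t>0.$$

This matrix is symmetric of rank one, so $a(t)$ is a multiple of a projection of trace at most $1/N$. Given a neighborhood $V$ of $0$, we can therefore fix $N$ so large that $Ta(t)\in V$ for all $t$. Let

$$e=\sum_i|Te_{ii}|+\sum_{i<j}|T(e_{ij}+e_{ji})|\geqslant y.$$

The exponents $2^i+2^j$, $i\leqslant j$, are distinct and positive, and $e(s)=1$ for $s\in K_e$. So for every $s$, the function $t\mapsto(Ta(t))(s)$ is a non-constant polynomial. Hence $|(Ta(n))(s)|\to\infty$, and Lemma 3 gives $y=0$, a contradiction. Thus $T$ vanishes on the projections, and $T=0$. ∎

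The space $L^p(\mathcal N)$ is covered by Theorem 2, but no such embedding respects its order.

**Theorem 4.** *Let $0<p<1$. Every positive continuous operator $T$ from $L^p(\mathcal N)$ into a multiplier lattice satisfying $(F_0)$ is zero.*

*Proof* Let $r$ be a prime and $\zeta=\exp(2\pi i/r)$. Let $a,b$ be the $r\times r$ clock and shift unitaries, with $a^r=b^r=1$ and $ab=\zeta ba$. The factor $\mathcal N$ contains a sequence of commuting unital copies of the $r\times r$ matrix algebra. In their tensor product put

$$u_n=b^{\otimes(n-1)}\otimes a\otimes1\otimes\cdots.$$

Then $u_n^r=1$, $\tau(u_n^j)=0$ for $0<j<r$, and $u_ku_l=\zeta u_lu_k$ for $k<l$.

Fix $0<j<r$, and put $v_n=u_n^j$ and $\lambda=\zeta^{j^2}$. Since $r$ is prime, $\lambda\neq1$. For $k<l$ we have $v_l^*v_k=\lambda v_kv_l^*$. Let $w$ be the weak\* limit of $(v_n)$ along a free ultrafilter in the von Neumann algebra $\mathcal N^{**}$. Taking the limit first in $l$ and then in $k$ gives

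$$w^*w=\lambda ww^*.$$

Both products are positive, and $\lambda\ne1$ has modulus one, so $w=0$. Therefore $v_n\to0$ weakly in the Banach space $\mathcal N$.

It follows that $x_n=\sum_{j=0}^{r-1}u_n^j\to1$ weakly in $\mathcal N$. On the other hand, $x_n$ is $r$ times a projection of trace $1/r$, so

$$\|x_n\|_p^p=r^{p-1}.$$

Put $e=T1$. By positivity, $|Tx|\leqslant\|x\|_\infty e$ for bounded self-adjoint $x$. Suppose $e\neq0$. For each $s\in K_e$, the functional $x\mapsto(Tx)(s)$ is bounded in the operator norm, so $(Tx_n)(s)\to e(s)$. By choosing $r$ large, we can place all $Tx_n$ in any given neighborhood of $0$. Lemma 3 gives a contradiction. Thus $e=0$, so $T$ vanishes on the bounded elements, and these are dense. ∎

The same phenomenon occurs among lattices.

**Corollary.** *For $0<p<1$ there is a nonzero separable $p$-Banach lattice $E$ with no nonzero positive continuous operator into any multiplier lattice satisfying $(F_0)$.*

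*Proof* Take $\mathcal N$ hyperfinite, so that $L^p(\mathcal N)$ is separable. Let $J$ be given by Theorem 1 for its positive cone, with $p$-normed range. Let $E$ be the completion of the sublattice generated by the range of $J$.

If $S$ is a positive continuous operator on $E$ as in the statement, then $SJ=0$ by Theorem 4. Every $f$ in the generated sublattice satisfies $|f|\leqslant\sum|Jx_i|\leqslant J(\sum|x_i|)$ for finitely many $x_i$. Hence $Sf=0$, and $S=0$ by continuity. ∎

It remains to show that the loss of exponent in Theorem 2 b) is necessary. Let $L^p$ be the complex space on the unit circle $\mathbb T$ with normalized measure, and let $H^p$ be the Hardy space. We regard $L^p/H^p$ as a real $p$-Banach space.

**Theorem 5.** *Let $0<p<1$. Every continuous operator from $L^p/H^p$ into a $p$-normed multiplier lattice $Y$ satisfying $(F_0)$ is zero.*

*Proof* Let $T:L^p\to Y$ be continuous and vanish on $H^p$. If $T\neq0$, there is $x\in C(\mathbb T)$ with $y=|Tx|\neq0$. As in the classical proof that operators on $L^1$ have a modulus, put

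$$w_n=\sum_I\big(|T1_I|+|T(i1_I)|\big),$$

where $I$ runs over the dyadic arcs of measure $2^{-n}$. This sequence increases. Since $Y$ is $p$-normed, $\|w_n\|^p\leqslant2\|T\|^p$.

Let $y_m=\sup_n\big((w_n/m)\wedge y\big)$. By $(F_0)$, there is $m$ with $y_m\neq y$. Let $Q$ be the projection onto the band generated by $y-y_m$. Then $Qy\geqslant y-y_m$, so $Qy\neq0$. Moreover $y-y_m\leqslant(y-w_n/m)^+$, so $y-y_m$ is disjoint from $(w_n/m-y)^+$. Hence $Qw_n\leqslant my$ for all $n$.

The operator $S=QT$ therefore satisfies $|Sx|=Qy$ and

$$|Su|\leqslant m\|u\|_\infty\,y.$$

This inequality holds first for dyadic step functions and then, by approximation, for $u\in C(\mathbb T)$. So for each $s\in K_y$ there is a complex measure $\mu_s$ with

$$(Su)(s)=\operatorname{Re}\int u\,d\mu_s,\qquad u\in C(\mathbb T).$$

Since $S$ vanishes on $z^k$ and $iz^k$, we have $\int z^k\,d\mu_s=0$ for all $k\geqslant0$. By the theorem of F. and M. Riesz, $\mu_s$ is absolutely continuous.

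Let $\psi$ be a Fejér kernel, and put $u_n(z)=x(z)\psi(z^n)$. As $\psi$ is a trigonometric polynomial of mean one, the Riemann–Lebesgue lemma gives $(Su_n)(s)\to(Sx)(s)$ for every $s$. Also $\|u_n\|_p\leqslant\|x\|_\infty\|\psi\|_p$.

The Fejér kernels are bounded in $L^1$ and tend to $0$ almost everywhere, so they tend to $0$ in $L^p$. We can thus place all $Su_n$ in any given neighborhood of $0$. Lemma 3, applied to $Qy$ with $e=y$, gives $Qy=0$, a contradiction. ∎

## § 5. Kuhn–Tucker's Theorem

Let $Y_1$ be a topological vector space ordered by a closed cone $C_1$, and let $Y_2$ be a topological vector space. Let $D$ be a convex subset of a vector space $X$. Let $f:D\to Y_0$ and $g:D\to Y_1$ be convex, and let $h:X\to Y_2$ be affine. Consider

$$(P)\qquad f(x)\to\min,\qquad g(x)\leqslant0,\qquad h(x)=0.$$

We assume that $\mu=\inf P$ exists in $Y_0$, and we use the convex set

$$A=\{(z_1,z_2,u)\mid g(x)\leqslant z_1,\ h(x)=z_2,\ f(x)-\mu\leqslant u\text{ for some }x\in D\}.$$

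We first take $Y_0=R$ and place no restriction on the multiplier lattice. Let $v(z_1,z_2)=\inf\{f(x)\mid g(x)\leqslant z_1,\ h(x)=z_2\}$.

**Theorem 6.** *For a real objective, the following are equivalent:*

a) *There is a neighborhood $U$ of $0$ in $Y_1\times Y_2$ such that $v(tz)\geqslant\mu-t$ for all $z\in U$, $t>0$.*

b) *There are a multiplier lattice $Y$, an element $0\neq e\geqslant0$, and continuous operators $T:Y_1\to Y$ and $M:Y_2\to Y$, with $T\geqslant0$, such that*

$$f(x)e+Tg(x)+Mh(x)\geqslant\mu e,\qquad\forall x\in D.$$

*Proof* Assume a), and let $W$ be the closed cone generated by $A$. If $t(z,u)\in A$ with $t>0$ and $z\in U/2$, then $u\geqslant-1/2$. So $(0,0,-1)\notin W$. The points $(0,0,1)$ and $(c,0,0)$, $c\in C_1$, are recession directions of $A$, so they belong to $W$. Write the operator of Theorem 1 as $J(z_1,z_2,u)=Tz_1+Mz_2+ue$. This gives b).

Assume b). Take a solid neighborhood $V$ of $0$ with $e\notin V$, and put $U=\{z\mid Tz_1+Mz_2\in V\}$. If $v(tz)<\mu-t$, then b) gives $Tz_1+Mz_2\geqslant e$, so $z\notin U$. ∎

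We now return to vector objectives. Condition $H$ of [1] requires $Y_0$ to have a normal cone with interior points. Such an order complete space is isomorphic to some $C(K)$. We shall use [1, Theorem 4], in the following form.

*Let $Z$ be a vector space, $Y_0$ order complete, and $A\subset Z\times Y_0$ convex. Suppose that $(0,u)\in A$ implies $u\geqslant0$, and that $\{z\mid(z,\hat u)\in A\}$ is absorbing for some $\hat u$. Then there is a linear $\Lambda:Z\to Y_0$ with $\Lambda z+u\geqslant0$ on $A$.*

**Theorem 7** (Kuhn–Tucker's Theorem). *Let $Y_0=C(K)$ be order complete, let $Y_2$ be $p$-normed, and let $0<q<p\leqslant1$. Let $X$ be a topological vector space and $h$ an open map onto $h(X)$. Suppose that $f$ and $g$ are continuous at a point $x_0\in\operatorname{int}D$ with $-g(x_0)\in\operatorname{int}C_1$ and $h(x_0)=0$.*

*Then there are a $q$-normed multiplier lattice $Y$ with the Fatou and Levi properties, an isometric lattice embedding $\iota:Y_0\to Y$, and continuous operators $T:Y_1\to Y$ and $M:Y_2\to Y$, with $T\geqslant0$, such that*

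$$\iota f(x)+Tg(x)+Mh(x)\geqslant\iota\mu,\qquad\forall x\in D.$$

*If $\hat x$ solves $(P)$, then $Tg(\hat x)=0$.*

*Proof* The set $H=h(X)$ is a subspace of $Y_2$. Choose a symmetric neighborhood $V$ of $0$ in $Y_1$ with $g(x_0)+V+V\subset-C_1$. Choose a neighborhood $U\subset D$ of $x_0$ on which $g-g(x_0)\in V$ and $f\leqslant f(x_0)+1$. The section of $A$ at $\hat u=f(x_0)-\mu+1$ contains $V\times h(U)$, which is a neighborhood of $0$ in $Y_1\times H$.

The quoted theorem gives linear maps $T_0:Y_1\to Y_0$ and $M_0:H\to Y_0$ with $T_0z_1+M_0z_2+u\geqslant0$ on $A$. They are order bounded on a symmetric neighborhood of $0$, hence continuous. The recession directions $(c,0,0)$ show that $T_0\geqslant0$.

It remains to extend $M_0$. For $s\in K$ put $\lambda_s(z)=(M_0z)(s)$. We construct a lattice $Y_s$ as in Theorem 2 b), a positive $e_s\in Y_s$ of norm one, and an operator $M_s:Y_2\to Y_s$, such that

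$$\|M_s\|\leqslant\|M_0\|,\qquad M_sz=\lambda_s(z)e_s\quad(z\in H).$$

If $\lambda_s=0$, take $Y_s=R$, $e_s=1$ and $M_s=0$. Otherwise embed the completion of $Y_2/\overline{\ker\lambda_s}$ in $Y_s$ by Theorem 2 b), and let $J_s:Y_2\to Y_s$ be the resulting contraction. Choose $z_s\in H$ with $\lambda_s(z_s)=1$. Then $\|J_sz_s\|=1/\|\lambda_s\|$. There is a difference $\sigma_s$ of complementary band projections with $\sigma_sJ_sz_s=|J_sz_s|$. Put

$$e_s=\|\lambda_s\|\,|J_sz_s|,\qquad M_s=\|\lambda_s\|\,\sigma_sJ_s.$$

Let $Y$ be the $\ell_\infty$-sum of the $Y_s$. It inherits, coordinatewise, the properties listed in Theorem 2 b). Define $\iota u=(u(s)e_s)_s$, $Mz=(M_sz)_s$ and $T=\iota T_0$. Then $M=\iota M_0$ on $H$, and the required inequality follows. At $\hat x$ it gives $Tg(\hat x)\geqslant0$, while $g(\hat x)\leqslant0$ gives the reverse inequality. ∎

Linear programs in one variable already show the limits of Theorem 7.

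**Theorem 8.** *Let $0<p<1$. Consider the problem of minimizing $t\in R$ under one of the following constraints:*

a) *$t\cdot1=0$ in $L^0(\mathcal N)$;*

b) *$-t\cdot1\leqslant0$ in $L^p(\mathcal N)$;*

c) *$ta=0$ in $L^p/H^p$, where $a\neq0$ is fixed.*

*Each problem has the solution $t=0$ and has multipliers in the sense of Theorem 6 b). However, let $Y$ be any multiplier lattice satisfying $(F_0)$, assumed $p$-normed in case c), and let $0\neq e\geqslant0$ in $Y$. Then the Lagrangian with objective $te$ has no lower bound, for any choice of continuous multiplier (positive in case b)). The dual value is therefore $-\infty$.*

*Proof* Condition a) of Theorem 6 holds in each case. In a) and c), take a balanced neighborhood of $0$ that omits $1$ or $a$, respectively. In b), take the open unit ball, since $z\geqslant1$ implies $\|z\|_p\geqslant1$.

By Theorems 3, 4 and 5, the only admissible multiplier into $Y$ is zero. The Lagrangian is then $te$, which has no lower bound because $Y$ is Archimedean. ∎

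Case a) shows that the $p$-normed space in Theorem 7 cannot be replaced by an arbitrary $F$-space, even if $Y$ need not be $q$-normed. In case b), the order ideal generated by $1$ is dense. So Slater's condition cannot be weakened to the existence of a quasi-interior point, even for a stable program. Case c) shows that $q<p$ cannot be replaced by $q=p$ when $p<1$.

**Remark.** Condition $H$ of [1] does not mention continuity of $g$, but some such assumption is needed. Let $\ell$ be a discontinuous linear functional on a Banach space $Z$. Minimize $t$ over $Z\times R$ subject to $\ell(z)-t\leqslant0$ and $z=0$. Condition $H$ holds, and the multiplier inequality forces $T=1$ and $M=-\ell$.

## References

[1] Wang Susheng, The convex vector programming on an order complete ordered topological vector space, *Chin. Ann. of Math.*, **7B**: 1 (1986).

[2] Zowe, J., The saddle point theorem of Kuhn and Tucker in ordered vector spaces, *J. Math. Anal. Appl.*, **57** (1977), 41–55.

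[3] Kalton, N. J., Convexity conditions for non-locally convex lattices, *Glasgow Math. J.*, **25** (1984), 141–152.

[4] Kalton, N. J., Plurisubharmonic functions on quasi-Banach spaces, *Studia Math.*, **84** (1986), 297–324.

[5] Avilés, A., Rodríguez, J. and Tradacete, P., The free Banach lattice generated by a Banach space, *J. Funct. Anal.*, **274** (2018), 2955–2977.

[6] Salguero-Alarcón, A., Tradacete, P. and Trejo-Arroyo, N., Free quasi-Banach lattices, preprint.

[7] Rådström, H., An embedding theorem for spaces of convex sets, *Proc. Amer. Math. Soc.*, **3** (1952), 165–169.

[8] Urbański, R., A generalization of the Minkowski–Rådström–Hörmander theorem, *Bull. Acad. Polon. Sci.*, **24** (1976), 709–715.

[9] Kalton, N. J., Basic sequences in $F$-spaces and their applications, *Proc. Edinburgh Math. Soc.*, **19** (1974), 151–167.

[10] Gale, D., A geometric duality theorem with economic applications, *Rev. Econom. Stud.*, **34** (1967), 19–24.

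[11] Aliprantis, C. D. and Burkinshaw, O., Locally Solid Riesz Spaces with Applications to Economics, 2nd ed., Amer. Math. Soc., 2003.

[12] Fack, T. and Kosaki, H., Generalized $s$-numbers of $\tau$-measurable operators, *Pacific J. Math.*, **123** (1986), 269–300.

[13] Rolewicz, S., Metric Linear Spaces, 2nd ed., Reidel, 1985.
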